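\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pad}{\operatorname{pad}}

\begin{document}

\title{\bf Paired Phrase Coding and\\ the Price of Hidden Word Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies memoryless sources over a small, unknown alphabet of words, when the boundaries between words are hidden.
For $n=N^C$ words drawn from a dictionary of $N$ words of length at most $\ell$, we give a polynomial time technique, Paired Phrase Coding, whose redundancy on every text is at most about $n\log_2\ell/(2C)$ bits when $C$ is large.
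Under the standard sparse LPN assumption, and for $\ell$ above polylogarithmic, no polynomial time code improves on this by more than an absolute constant factor.
Under a sliding window form of the assumption, the constant $1/2$ is optimal as well.
By comparison, $O(N(\ell+\log n))$ bits suffice with visible boundaries or with unlimited time.
For binary hidden Markov sources, the same technique attains the optimal leading constant under the standard assumption alone.
\end{abstract}

\section{Introduction}

Consider coding $n$ symbols drawn independently from an unknown subset $\cA$ of a large known alphabet $\cX$.
The Sparse Sequential Dirichlet Estimator of \citet{vh12} needs constant time per symbol, and has redundancy at most
\begin{equation}\label{eq:ssd}
\frac{|\cA|+1}{2}\log n+|\cA|\log|\cX|+|\cA|+1,
\end{equation}
with logarithms in base 2.
The main example of such an alphabet is a vocabulary \citep{hutter13}.
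If $\cX$ contains all binary strings of length at most $\ell$, and $\cA$ is a dictionary of $N$ of them, then Equation~\ref{eq:ssd} is $O(N(\ell+\log n))$.

However, this presumes that the coder is told where each word ends.
A compressor usually receives only the concatenation of the words.
This is a word-valued source \citep{nm00}, and is also the model behind unigram tokenisation \citep{kudo18}.
Summing the estimator over all segmentations preserves Equation~\ref{eq:ssd}, so the boundaries are of no statistical importance.
The sum has exponentially many terms, though, which raises the question of what can be achieved in polynomial time.

Two lines of work bear on this question.
Finding an optimal vocabulary of a given size is NP-hard \citep{wbp25}, and is hard to approximate under the unigram likelihood \citep{kwkp26}.
These results concern worst-case data, and do not restrict a compressor that never builds a vocabulary.
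For general hidden Markov sources, noisy parities give average-case hardness \citep{kearns94,mr05}.
The closest results to ours are those of \citet{sklv18}, who show that prediction from a short window is optimal over large alphabets up to a constant in the exponent of the sample size, and of \citet{hjw24}.
For $n$ binary letters and $S$ states, the latter place the polynomial time prediction risk between orders $\log S/(\log n\log\log n)$ and $\log S/\log n$.
Both lower bounds are conditional.
They use a hidden state to carry a computation along the text, whereas a word source forgets everything at each boundary.

This paper shows that for $n=N^C$, the best redundancy achievable in polynomial time lies asymptotically between
\begin{equation}\label{eq:main}
\frac{n\log\ell}{2C+1}\qquad\text{and}\qquad\frac{n\log\ell}{2C-28}.
\end{equation}
Writing down every word length would take $n\log\ell$ bits.
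An efficient coder therefore pays a fraction of about $\log N/(2\log n)$ of this amount, while an unrestricted coder pays almost none of it.

The upper bound (Theorem~\ref{thm:upper}) is unconditional and holds for individual texts.
The lower bounds are conditional, and take $\ell$ larger than every power of $\log N$.
The order $n\log\ell/C$ follows from the standard sparse LPN assumption for all such $\ell\le N$ (Theorem~\ref{thm:standard}).
The constant in Equation~\ref{eq:main} is proved for $\ell=N^{o(1)}$ from a less established variant (Theorem~\ref{thm:sharp}).
As a by-product, we show that the polynomial time redundancy of binary hidden Markov sources has leading term $\log S/(2\log n)$ per letter, using only the standard assumption (Theorem~\ref{thm:hmm}).

\section{Preliminaries}

A \emph{word source} is a distribution $p$ whose support $\cA$ consists of at most $N$ non-empty binary strings, each of length at most $\ell$.
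It draws $w_1,\dots,w_n$ independently, and outputs the \emph{text} $x=w_1w_2\cdots w_n$.
We write $p(w_{1:n}):=\prod_tp(w_t)$.
The probability $\mu(x)$ of a text is the sum of $p(w_{1:n})$ over its segmentations into $n$ words.

A \emph{code} assigns prefix-free codewords, of length $L(x)$, to the binary strings of length at most $n\ell$.
It may depend on $n$, $N$ and $\ell$, but not on $p$.
Its \emph{redundancy} on $x$ is $L(x)+\log\mu(x)$.
Our lower bounds hold for the smaller quantity $L(x)+\log p(w_{1:n})$.
A code is \emph{efficient} if its encoder has circuits of size $n^{O(1)}$.
The lower bounds place no restriction on the decoder.

Throughout, $C$ is a fixed positive integer, $N\to\infty$, $n=N^C$ and $\ell=\ell(N)\le N$.
Asymptotic notation may hide dependence on $C$ and on other fixed constants.
Two sequences of random variables are \emph{indistinguishable} if every family of polynomial size circuits accepts them with probabilities that differ by $o(1)$.

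For a prime $q$, a draw from the noise distribution $\chi_\eta$ is uniform on $\F_q$ with probability $\eta$, and is $0$ otherwise.
Its entropy satisfies $H(\chi_\eta)\le1+\eta\log q$.
The \emph{weight} of a vector is its number of non-zero entries.
Each assumption below is made for all constants $K\ge3$, $0<\eta<1$ and $0<\delta<1/2$, along any sequence of parameters with $k\to\infty$ and $q\le k$ prime.
All noise terms are independent with law $\chi_\eta$.

\begin{assumption}[Sparse LPN]\label{as:lpn}
Let $s$ be uniform in $\F_q^k$.
A list of at most $k^{\delta K}$ samples $(A,\langle A,s\rangle+e)$, where the vectors $A$ are independent and uniform among those of weight $K$, is indistinguishable from the same list with independent uniform second components.
\end{assumption}

This assumption on learning parity with noise goes back to \citet{alek03}.
See \citet{adinz17} and \citet{dijl23} for large fields, and \citet{bbtv24} for supporting evidence.

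\begin{assumption}[Sliding window LPN]\label{as:window}
Let $a_1,\dots,a_n$ be independent and uniform in $\{1,\dots,k\}$, where $n\le k^{\delta K}$.
Let $s_1,\dots,s_K$ be independent uniform functions from this set to $\F_q$, and put $y_t:=\sum_{i=1}^Ks_i(a_{t+i})+e_t$ for $0\le t\le n-K$.
Then $(a,y)$ is indistinguishable from $a$ together with an independent uniform vector.
\end{assumption}

Only Theorem~\ref{thm:sharp} uses Assumption~\ref{as:window}.
Lemma~\ref{lem:dual} relates it to an existing conjecture.

\section{Paired Phrase Coding}

A coder can afford to tabulate nearly $n$ different phrases, and such phrases cover about $C$ words each.
Every cut between separately coded phrases loses track of the position within the current word, which costs $\log\ell$ bits.
We halve the number of cuts by coding phrases in pairs.
There are far too many pairs to tabulate, but their joint distribution has low rank.

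\begin{defn}\label{def:pair}
Let $\cZ$ be a finite set and $S$ a positive integer, with $|\cZ|,S\le n$.
Put $\varepsilon:=1/\log^2n$ and $R:=S/\varepsilon^2$.
The \emph{pair code} processes a list $(y_1,z_1),\dots,(y_T,z_T)\in\cZ^2$, with $T\le n^2$, by sending $T$ and then, if $T>0$, doing the following.
\begin{enumerate}
\item Let $f$ and $g$ be the empirical distributions of the $y_i$ and the $z_i$.
Consider matrices $W(y,z)=\langle\alpha_y,\beta_z\rangle$, indexed by their supports, such that
\begin{equation}\label{eq:feasible}
\|\alpha_y\|_2^2\le R,\quad\|\beta_z\|_2^2\le R,\quad W(y,z)\ge0,\quad\sum_{y,z}f(y)g(z)W(y,z)\le1.
\end{equation}
Find one that maximises $\sum_i\log(W(y_i,z_i)+\varepsilon)$ to within $1$.
\item Replace the vectors by vectors described by $S^2(\log n)^{O(1)}$ bits each, whose inner products $\widetilde W$ satisfy $|\widetilde W-W|\le\varepsilon$ in every entry.
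\item Send $f$, $g$ and the new vectors.
Then arithmetic code the pairs using
\[
\rho(y,z):=f(y)g(z)\,\frac{\widetilde W(y,z)+2\varepsilon}{1+3\varepsilon}.
\]
\end{enumerate}
\end{defn}

Since $W+\varepsilon\le\widetilde W+2\varepsilon\le W+3\varepsilon$, the values of $\rho$ are positive and sum to at most one.

\begin{defn}\label{def:ppc}
Let $C\ge15$, $m:=C-14$ and $S:=N\ell$.
Given a text $x$, call a string \emph{frequent} if it has length at most $m\ell$ and occurs at least $n/N^{m+2}$ times in $x$.
Call it a \emph{context} if it has length less than $\ell$ and occurs at least $n/N^3$ times.
Occurrences may overlap, and the empty string counts as both.
The set $\cZ$ of \emph{phrases} consists of the strings that are not frequent, but whose proper prefixes all are.

\emph{Paired Phrase Coding} parses $x$ from the left as $y_1z_1\cdots y_Tz_T$, with $y_i,z_i\in\cZ$, followed by a remainder that does not complete another pair.
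Pair $i$ is assigned to the longest context $\kappa_i$ that is a suffix of the text preceding it.
The coder sends $T$, the phrases, the contexts and the remainder.
Then, for each context, it sends the list of pairs assigned to that context using the pair code.
\end{defn}

The frequent strings are closed under prefixes, so $\cZ$ is a complete prefix-free set and the parse is unique.
The decoder rebuilds $x$ by repeatedly finding the current context and taking the next pair from its list.

\paragraph{Computational Properties.}

As $|x|\le nN$, each length contributes at most $N^{m+3}$ frequent strings and $N^4$ contexts.
Hence $|\cZ|=O(N^{m+4})$, and there are at most $N^5$ contexts.

Step 1 of the pair code maximises a concave function, with polynomially bounded gradient, over a bounded convex set of Gram matrices.
This set contains a ball of inverse polynomial radius around $\frac12(I+\mathbf{1}\mathbf{1}^\top)$, so the ellipsoid method applies \citep{gls88}.
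For Step 2 we use the deterministic Johnson--Lindenstrauss lemma \citep{eio02}: any $M$ points can be mapped in polynomial time to dimension $O(\theta^{-2}\log M)$, with all squared distances preserved to within a factor $1\pm\theta$.
Apply it to the vectors and the origin, with $\theta=\varepsilon/(6R)$.
Each inner product changes by at most $3\theta R=\varepsilon/2$, and working to $O(\log n)$ bits per coordinate changes it by at most another $\varepsilon/2$.
Encoding and decoding therefore take deterministic polynomial time, with an exponent that does not depend on $C$.

\paragraph{Analysis.}

We first show that the pair code competes with every mixture of $S$ product distributions.

\begin{lemma}\label{lem:pair}
Let $P(y,z)=\sum_{\sigma=1}^SF_\sigma(y)G_\sigma(z)$, where $F,G\ge0$, $\sum_{\sigma,y}F_\sigma(y)\le1$, and $\sum_zG_\sigma(z)\le1$ for each $\sigma$.
On every list, the pair code has length at most
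\[
-\sum_{i=1}^T\log P(y_i,z_i)+O(T/\log n)+|\cZ|S^2(\log n)^{O(1)}.
\]
\end{lemma}

\begin{proof}
Regard $F(y)$ and $G(z)$ as vectors in $\mathbb{R}^S$.
Call $y$ good if $\|F(y)\|_1\le f(y)/\varepsilon$, and call $z$ good if $\|G(z)\|_1\le Sg(z)/\varepsilon$.
The other $y$ have $f$-mass at most $\varepsilon$, and the other $z$ have $g$-mass at most $\varepsilon$.
For good $y$ and $z$ put
\[
\alpha_y:=\frac{\sqrt S\,F(y)}{f(y)},\qquad\beta_z:=\frac{G(z)}{\sqrt S\,g(z)},
\]
and set all other vectors to zero.
For the resulting matrix $W^*$, the product $f(y)g(z)W^*(y,z)$ equals $P(y,z)$ when both arguments are good, and is zero otherwise.
Thus $W^*$ satisfies Equation~\ref{eq:feasible}.

It follows that $f(y_i)g(z_i)(W^*(y_i,z_i)+\varepsilon)\ge P(y_i,z_i)$ for all but $2\varepsilon T$ indices.
At the remaining indices the left-hand side is at least $\varepsilon/T^2$, while $P\le1$.
By the choice of $W$,
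\[
-\sum_i\log\rho(y_i,z_i)\le-\sum_i\log P(y_i,z_i)+2\varepsilon T\log\frac{T^2}{\varepsilon}+T\log(1+3\varepsilon)+1.
\]
The two middle terms on the right are $O(T/\log n)$.
Sending $T$, $f$, $g$ and the vectors takes $|\cZ|S^2(\log n)^{O(1)}$ bits.
\end{proof}

\begin{thm}\label{thm:upper}
Let $C\ge15$.
Uniformly over all word sources and all texts with $\mu(x)>0$, Paired Phrase Coding satisfies
\[
L(x)+\log\mu(x)\le\frac{n\log(\ell+1)}{2C-28}+o(n).
\]
\end{thm}

\begin{proof}
First we bound $T$.
Fix a segmentation of $x$ into $n$ words from $\cA$.
At any position outside the last $m\ell$, consider the string running from that position to the $m$th word end at or after it.
This string is a suffix of a word followed by $m-1$ words, so it has at most $\ell N^m\le N^{m+1}$ possible values.
It therefore fails to be frequent at no more than $n/N$ positions.
A phrase starting at any other such position contains the whole string, and so contains $m$ word ends.
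There are thus at most $n/m+n/N+m\ell$ phrases, and for large $N$,
\begin{equation}\label{eq:T}
T\le\frac{n}{2m}+\frac nN.
\end{equation}

Now let the source run forever, one letter at a time.
Its \emph{state} is the part of the current word emitted so far, which is empty at a boundary.
There are at most $S$ states, and the future is independent of the past given the state.
For $y,z\in\cZ$, let $P_\sigma(y,z)$ be the probability that the output from state $\sigma$ begins with $yz$.
For each context $\kappa$ define
\[
P^\kappa:=\frac1{\ell+1}\left(\sum_{\sigma\text{ a suffix of }\kappa}P_\sigma+\frac1S\sum_\sigma P_\sigma\right).
\]
The first sum has at most $\ell$ terms, so the weights total at most one.
Conditioning on the state reached after $y$, and using that $\cZ$ is prefix-free, puts $P^\kappa$ in the form required by Lemma~\ref{lem:pair}.

Given the preceding text, the probability that the output continues with $y_iz_i$ is an average of $P_\sigma(y_i,z_i)$ over states $\sigma$ that are suffixes of that text.
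If all these states are suffixes of $\kappa_i$, the average is at most $(\ell+1)P^{\kappa_i}(y_i,z_i)$.
Otherwise the same bound holds with an extra factor $S$.
In that case an occurrence of a state that is not a context ends just before pair $i$, which can happen for at most $Sn/N^3\le n/N$ pairs.
Since $\mu(x)$ is at most the probability that the output begins with $y_1z_1\cdots y_Tz_T$, we get
\[
-\sum_i\log P^{\kappa_i}(y_i,z_i)\le-\log\mu(x)+T\log(\ell+1)+\frac nN\log S.
\]

Finally, apply Lemma~\ref{lem:pair} in each context.
Its additional terms, together with the phrases, the contexts and the remainder, total at most
\[
O(T/\log n)+N^5\cdot N^{m+4}\cdot N^4(\log n)^{O(1)}=o(n),
\]
because $m+13=C-1$.
Equation~\ref{eq:T} completes the proof.
\end{proof}

\paragraph{Discussion.}

The parse is an empirical version of that of \citet{tunstall67}.
Charging for the hidden state at each cut is familiar from the analysis of Lempel--Ziv coding \citep{pwz92}.
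Here the contexts reduce that charge from $\log S$ to $\log(\ell+1)$, and the pair code lets it be paid half as often.
Bounding vector norms in place of rank is due to \citet{srj04}, and was used for efficient prediction by \citet{hks12}.
Halving an exponent by treating a tensor as a matrix is known from tensor completion \citep{bm16}.
The next section shows, under our assumptions, that no further halving is possible.

\section{Lower Bounds}

Independent words cannot pass a state to one another.
However, when one word ends in zeros and the next begins with zeros, only the total number of zeros is visible.
We use this to reveal the difference between two hidden vectors and nothing more.
Suitable sums of these differences then telescope into noisy linear equations.

\paragraph{Setup.}

Let $q\le N$ be prime and $b:=\lceil\log^2N\rceil$.
Let $X$ count the heads in $B:=2q^2b$ fair coin tosses.
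For $u\in\F_q$, let $\pi_u$ be the law of $X-q^2b+qb$ given that $X\equiv u\pmod q$ and $|X-q^2b|\le qb$.
It is supported on at most $2b+1$ integers in $[0,2qb]$, each congruent to $u$.
The following is an elementary analogue of the Gaussian convolution theorem of \citet{peikert10}.

\begin{lemma}\label{lem:pad}
For large $N$ and all $u,v\in\F_q$, the convolutions $\pi_u*\pi_v$ and $\pi_{u+v}*\pi_0$ are within total variation distance $20q^2e^{-b}=N^{-\omega(1)}$.
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$, and let $U:=X+X'$.
Pair each toss of $X$ with a toss of $X'$.
Given the number of heads in each pair, $X$ is a constant plus a $\mathrm{Binomial}(d,\frac12)$ variable, where $d\sim\mathrm{Binomial}(B,\frac12)$ counts the pairs with one head.
So for each $q$th root of unity $\zeta\ne1$,
\[
\E\,\bigl|\E[\zeta^X\mid U]\bigr|\le\E\cos^d(\pi/q)=\cos^{2B}(\pi/2q)\le e^{-\pi^2B/4q^2}\le e^{-b}.
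\]
Fourier inversion gives $\sum_t|\Pr(U=t,X\equiv u)-\Pr(U=t)/q|\le e^{-b}$.
In particular every residue of $X$, and hence of $U$, has probability at least $1/(2q)$.
By Hoeffding's inequality, each of $X$ and $X'$ is further than $qb$ from its mean with probability at most $2e^{-b}$.

Restrict the law of $U$ to the event that $X\equiv u$, $X'\equiv v$ and both are within $qb$ of their means.
The resulting measure is within $L_1$ distance $5e^{-b}$ of $\Pr(U\in\cdot\,,\,U\equiv u+v)/q$.
The latter depends only on $u+v$, and has mass at least $1/(2q^2)$.
After normalising, the two are within total variation distance $10q^2e^{-b}$.
Apply this to both $(u,v)$ and $(u+v,0)$.
\end{proof}

Fix a constant $D$ and put $\Lambda:=(4qb+1)^D$.
For $u\in\F_q^D$, let $\pad(u)$ be a random integer whose $D$ digits in base $4qb+1$ are drawn independently from $\pi_{u_1},\dots,\pi_{u_D}$.
Adding two pads causes no carries, so $\pad(u)+\pad(v)$ determines $u+v$.

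A \emph{domino} is a random triple $(u,a,v)$, with left and right ends $u,v\in\F_q^D$ and a label $a$ from a finite set $\Gamma$.
It generates the word
\[
0^{\pad(u)}\;1\;\mathrm{bin}(a)\;0^{\pad(-v)},
\]
where $\mathrm{bin}(a)$ is a binary name of length $\lceil\log|\Gamma|\rceil$ and the pads are drawn independently.
This is a word source with parameters $N$ and $\ell$ provided that
\begin{equation}\label{eq:size}
|\Gamma|\Lambda^2\le N\qquad\text{and}\qquad2\Lambda+\log N\le\ell.
\end{equation}
The \emph{trace} of $n$ independent dominoes consists of their labels and the \emph{gaps} $g_t:=u_{t+1}-v_t$, for $1\le t<n$.

\begin{lemma}\label{lem:reduce}
Assume Equation~\ref{eq:size}.
Let the law of a domino depend on a random secret, and have entropy at most $H$ for each value of the secret.
Suppose the trace is indistinguishable from a random trace $\Theta$ whose law $Q$ satisfies $-\log Q(\Theta)\ge n(H+\Delta)$ with probability $1-o(1)$.
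Then for every efficient code there are values of the secret for which, with probability $1-o(1)$,
\[
L(x)+\log p(w_{1:n})\ge n\bigl(\Delta-O(\log\log N)\bigr).
\]
\end{lemma}

\begin{proof}
The \emph{core} of a text is what remains after deleting its first and last pads.
Reading from the left recovers the labels and the runs of zeros between them.
Thus a text determines its core, and a core determines its trace.
For a core $z$, define
\[
L'(z):=\min_{0\le i,j<\Lambda}L(0^iz0^j).
\]
This is computable by circuits of polynomial size.
Put $\lambda:=n(H+\Delta-1)$.
At most $2^\lambda$ cores have $L'(z)\le\lambda$.

Consider the test that builds a core from a trace, by placing $\pad(g_t)+\pad(0)$ zeros after label $t$, and accepts if $L'\le\lambda$.
It can accept at most $2^\lambda$ different traces, so it accepts $\Theta$ with probability at most $o(1)+2^{-n}$.
It therefore accepts the true trace with probability $o(1)$.
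By Lemma~\ref{lem:pad}, applied to each digit of each gap with the dominoes fixed, the core built from the true trace is within total variation distance $o(1)$ of the true core.
Hence $L(x)>\lambda$ with probability $1-o(1)$, and by averaging this holds for some value of the secret.

A word has entropy at most $H+2D\log(2b+1)$.
Also $\Pr(-\log p(w)>\log N+t)\le2^{-t}$, so $-\log p(w)$ has variance $O(\log^2N)$.
By Chebyshev's inequality, $-\log p(w_{1:n})\le n(H+2D\log(2b+1)+1)$ with probability $1-o(1)$.
Subtracting gives the result.
\end{proof}

\paragraph{Results.}

The simplest choice of domino is one step of a shift register.
It matches the constant in Theorem~\ref{thm:upper} as $C$ grows.

\begin{thm}\label{thm:sharp}
Suppose Assumption~\ref{as:window} holds, $\log\ell/\log\log N\to\infty$ and $\ell=N^{o(1)}$.
For every $\gamma\in(0,1)$ and every efficient code, there are word sources for which, with probability $1-o(1)$,
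\[
L(x)+\log p(w_{1:n})\ge(1-\gamma)\frac{n\log\ell}{2C+1}.
\]
\end{thm}

\begin{proof}
Take $D=K=2C+1$, $\eta=\gamma/2$, $k=\lfloor N/\ell^2\rfloor$ and $\Gamma=\{1,\dots,k\}$.
Let $q$ be the largest prime for which $\Lambda\le\ell/3$.
Then Equation~\ref{eq:size} holds, $q\le k$, and Bertrand's postulate gives $\log q=(1-o(1))(\log\ell)/D$.
Moreover $n=k^{C+o(1)}\le k^{\delta K}$ for some fixed $\delta<1/2$.

The secret consists of $s_1,\dots,s_D$ as in Assumption~\ref{as:window}.
The label $a$ and the first $D-1$ coordinates of $u$ are uniform, the last coordinate has law $\chi_\eta$, and all are independent.
Writing coordinates as superscripts, set $v^i:=u^{i-1}-s_i(a)$, with $u^0:=0$.
A domino has entropy at most $H:=\log k+(D-1+\eta)\log q+1$.

The gaps satisfy $g_t^i=u_{t+1}^i-u_t^{i-1}+s_i(a_t)$.
Group their coordinates into diagonals $(g_{t+1}^1,\dots,g_{t+D}^D)$.
Different diagonals involve different coordinates of the left ends.
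On a complete diagonal, the sum telescopes to
\[
\sum_{i=1}^Dg_{t+i}^i=\sum_{i=1}^Ds_i(a_{t+i})+u_{t+D+1}^D,
\]
which is $y_t$ from Assumption~\ref{as:window}.
Given the labels, secret and noise, the first $D-1$ entries of this diagonal are independent and uniform.
A diagonal cut short by either end of the trace has a free uniform coordinate for each entry, so all its entries are independent and uniform.

The trace can therefore be generated efficiently from $(a,y)$.
Fill complete diagonal $t$ uniformly subject to its sum being $y_t$, and fill the other diagonals uniformly.
When $y$ is uniform this produces a uniform trace $\Theta$, for which $-\log Q(\Theta)=n\log k+(n-1)D\log q$.
Lemma~\ref{lem:reduce} now applies with $\Delta=(1-\eta)\log q-2$.
\end{proof}

The equations above come from overlapping windows, whereas Assumption~\ref{as:lpn} provides independent equations.
We can make the windows disjoint by adding separator dominoes.
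Because the words are independent, two separators will often be close together, and the short equation between them would expose the secret.
We prevent this with a mask that becomes readable only after passing through a long delay line.

\begin{thm}\label{thm:standard}
There is an absolute constant $c>0$ with the following property.
Suppose Assumption~\ref{as:lpn} holds, $\log\ell/\log\log N\to\infty$ and $\ell\le N$.
For every efficient code there are word sources for which, with probability $1-o(1)$,
\[
L(x)+\log p(w_{1:n})\ge c\,\frac{n\log\ell}{C}.
\]
\end{thm}

\begin{proof}
We use the assumption with $\delta=1/3$ and $\eta=1/2$.
Put
\[
h:=2C+2,\quad K:=21h,\quad J:=2K,\quad D:=h+J=43h,\quad k:=\lfloor\sqrt N\rfloor.
\]
Then $n\le k^{h-1}$ for large $N$, and the assumption allows $k^{7h}$ samples.
Let $q$ be the largest prime for which $\Lambda\le\ell^{1/8}$.
For large $N$ we have $3\le q\le k$, and $\log q=(1-o(1))(\log\ell)/(8D)$.
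There will be at most $kq$ labels, so Equation~\ref{eq:size} holds.

\emph{The dominoes.}
Call the first $h$ coordinates of $\F_q^D$ \emph{registers}, and call the others \emph{cells} $1,\dots,J$.
The last $2h$ cells are \emph{exposed}.
The linear map $\Phi$ fixes the registers and moves the content of each cell to the next, with zero entering cell $1$.
The secret consists of independent uniform $s_1,\dots,s_h\in\F_q^k$.
For $A\in\F_q^k$, let $s(A)$ have $\langle A,s_i\rangle$ in register $i$ and zero in every cell, so that $\Phi s(A)=s(A)$.

With probability $1-1/J$ a domino is \emph{ordinary}.
Its label $a$ is a uniform vector of weight one in $\F_q^k$, its left end $u$ is independent and uniform, and $v:=\Phi u-s(a)$.
Otherwise it is a \emph{separator}, which has a special label and independent ends.
The right end of a separator holds a uniform mask $z\in\F_q^h$ in the registers, a copy of $z$ in cells $1,\dots,h$, and zeros elsewhere.
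The left end has independent coordinates, which are zero in the registers, uniform in the unexposed cells, and distributed as $\chi:=\chi_{3/4}$ in the exposed cells.
For every secret, the entropy of a domino is
\begin{equation}\label{eq:H}
H=H(a)+\frac{J-1}{J}D\log q+\frac{(J-h)\log q+2hH(\chi)}{J},
\end{equation}
where $H(a)$ is the entropy of the label, including the separator label.

\emph{The trace.}
A \emph{run} is the part of the trace between consecutive separators.
Given the secret, successive runs are independent and identically distributed.
Consider a run with ordinary labels $a_1,\dots,a_j$ and gaps $g_0,\dots,g_j$, and put $A:=\sum_ta_t$.
Let $v^\circ$ be the right end of the opening separator, and $u^\circ$ the left end of the closing one.
The gaps $g_0,\dots,g_{j-1}$ are jointly uniform given the secret, the labels, $u^\circ$ and $v^\circ$.
Given these gaps, knowing $g_j$ is equivalent to knowing the telescoping sum
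\[
Y:=\sum_{t=0}^j\Phi^{j-t}g_t=u^\circ-\Phi^jv^\circ+s(A).
\]

Register $i$ of $Y$ is $\langle A,s_i\rangle-z_i$.
The copy of $z_i$ lies in an exposed cell exactly when $i$ belongs to
\[
I_j:=\{1\le i\le h:J-2h<i+j\le J\}.
\]
For $i\in I_j$, subtracting cell $i+j$ of $Y$ from register $i$ gives $y_i=\langle A,s_i\rangle+e_i$, where $e_i\sim\chi$ since $\chi$ is symmetric.
Thus, given the labels and the secret, $Y$ is equivalent under an invertible linear map to the following independent quantities: $J-h$ uniform values, from the registers and unexposed cells; $2h-|I_j|$ draws from $\chi$; and the $y_i$ for $i\in I_j$.
Note that $I_j$ is empty unless $J-3h<j<J$, and that $|I_j|=h$ when $J-2h\le j\le J-h$.

Given the labels, the gaps outside the runs are independent of the runs, and their law does not involve the secret.
Indeed, those after the last separator are uniform.
If $j$ dominoes precede the first separator, then replacing each uniform $u_t$ by $u_t-s(a_t+\dots+a_j)$, for $t\le j$, removes the secret from their gaps.

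Let $\Theta$ be the trace obtained by replacing every $y_i$, in every run, by an independent uniform value.

\emph{Indistinguishability.}
Make this replacement for one index $i$ at a time.
As $h$ is constant, it suffices to show that one such step is undetectable.
We simulate it from a list of samples for $s_i$, choosing the other secrets ourselves.

First draw all $n$ labels.
In a run with $j<J$, the probability that at least $h$ labels repeat the non-zero position of an earlier label is $O(k^{-h})$.
Since $n\le k^{h-1}$, with probability $1-o(1)$ every run with $i\in I_j$ has $A$ of weight $J-r$ for some $1\le r<5h$.
Abort if this fails.

For each such run, add up fresh pairs of samples until the sum $(A',y')$ of a pair has $A'$ of the same weight as $A$.
A pair succeeds if its two supports meet in exactly $r$ places with no cancellation.
This has probability $\Omega(k^{-5h})$, since $r\le K$ and $q\ge3$.
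The expected total number of samples needed is $O(nk^{5h})=o(k^{7h})$, so the list runs out with probability $o(1)$.

The group that permutes coordinates and rescales them by non-zero factors is transitive on the vectors of each weight.
It preserves the laws of the labels and of the sample vectors, so $A'$ is uniform among vectors of its weight.
Choose a uniform group element taking $A$ to $A'$, and apply it to the labels of the run.
This element is uniform on the whole group given the original labels.
The new labels therefore have the correct law, and they sum to $A'$.
Set $y_i:=y'$, and generate the rest of the trace from the description above.

For genuine samples, $y'-\langle A',s_i\rangle$ is a sum of two independent draws from $\chi_{1/2}$, and so has law $\chi$.
For uniform samples, $y'$ is uniform.
Up to total variation distance $o(1)$, we have simulated the trace before or after step $i$, respectively.
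By Assumption~\ref{as:lpn}, the true trace is indistinguishable from $\Theta$.

\emph{The information in $\Theta$.}
We have $\E j=J-1$, and by Wald's identity the labels of a run have entropy $JH(a)$.
So a run of $\Theta$ has entropy
\[
JH(a)+(J-1)D\log q+(J-h)\log q+2hH(\chi)+G,
\]
where $G:=\E|I_j|\,(\log q-H(\chi))$.
By Equation~\ref{eq:H}, this equals $JH+G$.

With probability $1-o(1)$ the trace contains at least $\lfloor n/J-n^{2/3}\rfloor$ runs.
Then $Q(\Theta)$ is at most the product of the probabilities of that many initial runs.
The negative log-probability of a run is $O((j+1)\log N)$, and so has variance $O(\log^2N)$.
By Chebyshev's inequality, $-\log Q(\Theta)\ge n(H+G/J-1)$ with probability $1-o(1)$.

Each value $j\le J-1$ has probability at least $1/(eJ)$, so $\E|I_j|\ge h^2/(eJ)$.
As $J=42h$,
\[
\frac GJ\ge\frac{1}{42^2e}\left(\frac{\log q}{4}-1\right).
\]
Apply Lemma~\ref{lem:reduce} with $\Delta=G/J-1$, and note that $D\le172C$.
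\end{proof}

\paragraph{Discussion.}

By Equation~\ref{eq:ssd}, Sparse Sequential Dirichlet Coding of the true words takes at most $-\log p(w_{1:n})+o(n)$ bits when $C\ge3$.
So for these sources, erasing the boundaries lengthens every efficient encoding by $\Omega(n\log\ell)$ bits, although there is less to describe.
This covers any efficient tokeniser followed by any efficient model.
Some complexity assumption is needed for such a conclusion, since if $\mathrm{P}=\mathrm{NP}$ the best segmentation can be found in polynomial time.

\citet{adinz17} conjecture that sparse noisy linear equations are pseudorandom whenever every small set of them is linearly independent.
The next lemma shows that Assumption~\ref{as:window} is an instance of this.
It is offered as evidence, and is not used in our proofs.

\begin{lemma}\label{lem:dual}
In Assumption~\ref{as:window}, with probability $1-o(1)$ over $a$, every set of at most $k^{1/2-\delta}$ of the linear forms $s\mapsto\sum_is_i(a_{t+i})$ is linearly independent.
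\end{lemma}

\begin{proof}
Take a minimal dependent set of at most this size, and suppose its windows cover $j$ positions, so that $K\le j\le Kk^{1/2-\delta}$.
Each unknown that appears must appear in two forms, so $a$ takes at most $j/2$ values on these positions.
For fixed positions this has probability at most $2^j(j/k)^{j/2}$.
The positions form at most $j/K$ intervals, and can be chosen in at most $2^jn^{j/K}\le2^jk^{\delta j}$ ways.
The sum of $(4\sqrt j\,k^{\delta-1/2})^j$ over this range of $j$ is $o(1)$.
\end{proof}

\section{Hidden Markov Sources}

A binary hidden Markov source is a finite Markov chain that emits a bit with each transition.
Such a source can count, so it can produce disjoint equations of a fixed length.
Assumption~\ref{as:lpn} then suffices to identify the constant.
In this section, $\mu$ is the law of the first $n=S^C$ bits of a source with at most $S$ states, and $S\to\infty$.

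\begin{thm}\label{thm:hmm}
Let $C\ge4$.
There is a polynomial time code with redundancy at most $n/(2C-6)+o(n)$, for all such sources and all texts.
Under Assumption~\ref{as:lpn}, for every $\gamma>0$ and every efficient code, there are such sources for which the redundancy is at least $(1-\gamma)n/(2C+1)$ with probability $1-o(1)$.
\end{thm}

\begin{proof}
For the upper bound, let $\cZ=\{0,1\}^m$ with $m=\lfloor(C-3)\log S\rfloor$.
Apply the pair code to consecutive pairs of blocks, and send the remaining bits directly.
Let $P$ be the law of $2m$ output bits from a uniformly chosen state.
It has the form required by Lemma~\ref{lem:pair}, and $\mu(x)\le\prod_i\bigl(SP(y_i,z_i)\bigr)$.
The redundancy is therefore at most $(n/2m)\log S+o(n)$.

For the lower bound, fix $h\ge3$ and $\eta\in(0,1)$.
Let $q$ be the largest prime with $q^{h^2+h+2}\le S$, and put $K=2C(h+2)$ and $k=Kq^h$.
Split the $k$ coordinates into $K$ equal parts, and draw $h^2$ independent uniform secrets in $\F_q^k$.
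The source emits independent blocks.
A block lists a uniform position and a uniform non-zero coefficient from each part, which define a vector $A$.
It then lists the $h^2$ values $\langle A,s_i\rangle+e_i$.
All items are written in fixed-length binary, so a block has $(1+o(1))(K(h+1)+h^2)\log q$ bits.
The source need only store its running sums, its current item and its place in the block.
This takes $O(q^{h^2+h+1}\log q)\le S$ states.

A constant fraction of the vectors of weight $K$ meet every part, so $O(n)$ samples supply all blocks for one secret with probability $1-o(1)$.
Since $n=O(q^{C(h^2+h+2)})$ and $k^{K/2}\ge q^{C(h^2+2h)}$, Assumption~\ref{as:lpn} applies with some $\delta<1/2$.
Treating one secret at a time, the text is indistinguishable from one whose blocks are uniform over their set $\mathcal{B}$ of possible values.

Let $T$ be the number of complete blocks.
By counting codewords, $L(x)\ge T\log|\mathcal{B}|-\log n$ with probability $1-o(1)$ for the uniform blocks, and hence also for the true ones.
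Given the secrets, a true block has entropy at most $\log|\mathcal{B}|-h^2((1-\eta)\log q-1)$.
By Chebyshev's inequality and averaging over the secrets, some source has redundancy at least
\[
\frac{(1-\eta)h^2\,n}{2C(h+1)(h+2)+h^2}-o(n)
\]
with probability $1-o(1)$.
Take $h$ large and $\eta$ small.
\end{proof}

\section{Conclusion}

An unknown sparse alphabet is cheap when its symbols are delimited.
When they are not, Assumption~\ref{as:lpn} implies that the best polynomial time redundancy has order $n\log\ell\log N/\log n$ in the regime studied here.
Paired Phrase Coding attains this rate, and under Assumption~\ref{as:window} it also attains the optimal leading constant $1/2$.

It remains open whether this constant follows for word sources from Assumption~\ref{as:lpn} alone, and what the rate is for very short words or for prefix-free dictionaries.
Our coder also makes two passes and solves semidefinite programs, so a fast sequential version would be of interest.

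\end{document}
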